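# Counterexamples and Corrected Consistency Theorems for Split Selection in Segmented Linear Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper re-examines the main theorem of Zheng and Chen on segmented linear regression trees (SLRT), which states that maximizing a conditional Kendall's $\tau$ criterion selects a true split consistently. We show that the theorem is false as stated, so it has no proof at full strength. It fails with one uniform regressor, two lines joined at any off-centre knot, and Gaussian noise of any positive variance. With two regressors, the criterion can select the wrong variable with probability tending to one. We then give short proofs of two corrected theorems. The first keeps the criterion and covers two-segment models with symmetric log-concave regressors and errors, in which the split variables are independent of the regressors. The second changes the criterion and covers every axis-aligned partition, with correlated regressors allowed, when the design density is bounded below.

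## 1 Introduction

A segmented linear regression model divides the feature space into regions and is linear on each of them. Zheng and Chen [1] learn the regions by growing a tree. At each node they fit one least squares regression, and they choose the split whose two sides show the strongest rank correlation between regressors and residuals. Their main result, Theorem 2.1 of [1], asserts that this split approaches the set of true splits. We disprove the assertion and establish two replacements.

**Counterexamples** Kendall's $\tau$ on one side of a split depends on the range of the regressor as well as on the residual slope. Moving the split lengthens one side and shortens the other, and the two effects need not cancel at the true knot. A single derivative makes this precise.

**Consistency of the Original Criterion** If the split variables are independent of the regressors, the range effect disappears. For two segments, each $\tau$ is then a quadratic in the proportion of one segment. Under log-concavity, four inequalities between its coefficients identify the true split.

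**Consistency for General Partitions** For an arbitrary axis-aligned partition, we compare fits in small cells on opposite sides of a candidate split. This criterion has all the properties claimed in Lemma 2.1 and Theorem 2.1 of [1]. The only probabilistic tool in the proof is a variance bound.

Neither replacement is the original theorem. The first narrows the model, and the second changes the estimator and the assumptions. Our results concern the selection of one split and do not dispute the predictive performance reported in [1].

### 1.1 Related Work

We know of no proof of the theorem other than the argument in [1], and of no earlier counterexample. That argument treats the Kendall's $\tau$ of a mixture as the weighted average of the $\tau$'s of its components. [2] pointed out that a concordance probability conditional on a set is a double average over pairs of conditioning points, rather than an average of pointwise values. [3] showed that fitting one knot to a signal with several knots can miss all of them. Our examples differ from this in having only one true split.

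The model of Section 3.1 is a threshold regression, for which least squares estimation is classical [4]. The closest rank-based work is [5], which estimated a change point in Kendall's $\tau$ for a bivariate time series. The criterion analysed in Section 3.1, and the plan of studying it through the segment proportions on each side, come from [1]. We control the pairs that straddle two segments with the peakedness inequality of [6].

The criterion of Section 3.2 adapts the moving-sum idea of comparing fits on neighbouring windows, which [7] developed for univariate piecewise linear signals with much sharper rates. [8] obtained consistency for multivariate partition-wise regression by a global minimum description length criterion. We claim no novelty for the local comparison itself.

## 2 Segmented Linear Regression Models

This section states the claims of [1] and gives the counterexamples. Complete proofs of all our results are in the supplements at the end.

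### 2.1 Framework

Let $\{X(i),Y(i)\}_{i=1}^n$ be independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and

$$Y=m(X)+\varepsilon,\qquad m(X)=\sum_{l=1}^{L_0}(\alpha_l+X^T\beta_l)\,\mathbb 1(X\in D_l).\tag{1}$$

The segments $D_l$ are determined by the true splits $\mathcal S=\{(j_q,a_q)\}_{q=1}^{Q_0}$. A split $(j,a)$ has the two *sides* $\{X_j\le a\}$ and $\{X_j>a\}$.

Let $\hat e$ be the residuals of the least squares fit of $Y$ on $(1,X)$ over the whole sample. For a set $I$ of $N\ge2$ observations, Kendall's $\tau$ is

$$\hat\tau_k(I)=\binom N2^{-1}\sum_{i<i'\text{ in }I}\operatorname{sgn}\big(X_k(i)-X_k(i')\big)\operatorname{sgn}\big(\hat e(i)-\hat e(i')\big).$$

(Equation (3) of [1] misprints the two differences. Its text and supplement specify Kendall's $\tau$, and we follow them.) If $I_L$ and $I_R$ are the observations on the two sides of $(j,a)$, the criterion is

$$\mathcal C(j,a)=\sum_{k=1}^p\big\{|\hat\tau_k(I_L)|+|\hat\tau_k(I_R)|\big\}.\tag{2}$$

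A *candidate* is a split at an observed value with at least $N_{\min}$ observations on each side, where $2\le N_{\min}=o(n)$. Let $(\hat j,\hat a)$ be any candidate maximizing $\mathcal C$. Write $\bar{\mathcal C}$ for the pointwise probability limit of $\mathcal C$, and $d$ for Euclidean distance.

The assumptions of [1] are as follows.

- **(C0)** The regressors are uncorrelated given each segment.
- **(C1)** $\mathrm E(\varepsilon|X)=\operatorname{median}(\varepsilon|X)=0$, and $\operatorname{median}(X_j-\mathrm EX_j\,|\,X_k)=0$ for $k\ne j$.
- **(C2)** $0<\mathrm P(X_{j_q}\le a_q\,|\,X_j\le a)<1$ whenever $(j,a)\ne(j_q,a_q)\in\mathcal S$.

Two conclusions are drawn from them.

- **Separation claim** (Lemma 2.1 of [1]). $\bar{\mathcal C}$ is strictly larger at every split in $\mathcal S$ than at every split outside $\mathcal S$.
- **Consistency claim** (Theorem 2.1 of [1]). $d((\hat j,\hat a),\mathcal S)\xrightarrow{\mathrm P}0$. If $\bar{\mathcal C}$ has a unique maximizer, that maximizer lies in $\mathcal S$ and is the probability limit of $(\hat j,\hat a)$.

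### 2.2 Statistical Analysis of the Kendall Criterion

In each example below, $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, and $\mathcal S=\{(1,a^*)\}$.

**Example 1** Let $p=1$, $X_1\sim U(0,1)$ and $m(X)=\max(X_1-t,0)$, where $a^*=t\in(0,1)$ and $t\ne1/2$. Any $\sigma>0$ is allowed.

**Example 2** Let $p=1$, and let $X_1$ equal $0$ with probability $1/2$ and be uniform on $(0,1)$ otherwise. Take $m(X)=\mathbb 1(X_1>0)$, so $a^*=0$. Any $\sigma>0$ is allowed.

**Example 3** Let $p=2$, with $X_1$ uniform on $\{-1,1\}$ and $X_2\sim N(0,1)$ independent of $X_1$. Take $m(X)=X_1X_2$, so $a^*=-1$, and let $\sigma\ge3$.

All three examples satisfy (C0) and (C1), but (C2) needs a comment. Read literally, it fails whenever a split variable has mass strictly below its true level, since $j=j_q$ and $a<a_q$ then give conditional probability one. This would exclude the simulation model of [1]. The stated purpose of (C2) is to rule out a second split that induces the true partition.

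We cover both readings. Every example satisfies (C2) for $j\ne1$, and no other level in the support of a regressor induces the true partition. Example 2 also satisfies (C2) literally, at every real $a$ for which the conditional probability is defined.

**Lemma 2.1** *In each example there is a split $(j,b)\notin\mathcal S$, with both sides of positive probability, such that $\bar{\mathcal C}(j,b)>\bar{\mathcal C}(1,a^*)$. In Example 3 one can take $j=2$.*

The argument in [1] fails in Section 2.1 of its supplement. There, $\tau$ on an arbitrary side is written as $q\tau_L+(1-q)\tau_R$, where $q$ is the proportion of the left segment on that side and $\tau_L,\tau_R$ are the values on the two true segments. In Example 1 this would make $\tau$ on $\{X_1\le a\}$ constant for $a\le t$. In fact its absolute value increases strictly with $a$ and tends to zero as $a\downarrow0$. The formula also omits the pairs with one observation in each segment.

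Kendall's $\tau$ changes little when a small fraction of the observations is moved, so Lemma 2.1 carries over to the selected split.

**Theorem 2.1** *In each example there is an $\eta>0$ such that $\mathrm P\big(d((\hat j,\hat a),\mathcal S)>\eta\big)\to1$. In Example 3, $\mathrm P(\hat j=2)\to1$. Hence the consistency claim is false.*

Lemma 2.2 and Theorem 2.2 of [1] concern a version of (2) with linearly transformed regressors. For $p=1$ the transformation is a nonzero scalar, which leaves (2) unchanged. Examples 1 and 2 therefore refute those statements too.

## 3 Consistent Split Selection

We first keep the criterion and restrict the model. We then allow general partitions and change the criterion.

### 3.1 The Kendall Criterion with Independent Split Variables

Suppose splits are made on a vector $U\in\mathbb R^J$, while the fit and the sum in (2) use the regressors $X$. There are two segments: $D_1$ and $D_2$ are the events $\{U_{j^*}\le a^*\}$ and $\{U_{j^*}>a^*\}$, labelled so that $\omega=\mathrm P(D_1)\in[1/2,1)$. On $D_l$ we have $Y=\alpha_l+X^T\beta_l+\varepsilon$, with $\beta_1\ne\beta_2$.

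**Assumption 3.1** *$X_1,\dots,X_p$, $\varepsilon$ and the vector $U$ are mutually independent. The error $\varepsilon$ and each $X_k-\mathrm EX_k$ have even log-concave densities.*

**Assumption 3.2** *Each $U_j$ has a continuous distribution. For $(j,a)\ne(j^*,a^*)$, the event $\{U_j\le a\}$ differs with positive probability from each of $D_1$ and $D_2$.*

Assumption 3.1 allows uniform, normal, Laplace and logistic laws, and the coordinates of $U$ may depend on one another. Example 1, with $U=X_1$, shows that independence of $U$ and $X$ cannot simply be dropped.

Let $e$ be the population least squares residual. The law of $(X,e)$ on any side is a mixture of its laws on $D_1$ and $D_2$. Let $\tau_k(q)$ be Kendall's $\tau$ between $X_k$ and $e$ under the mixture with weight $q$ on $D_1$, and put $\Psi(q)=\sum_k|\tau_k(q)|$.

**Lemma 3.1** *Under Assumption 3.1, $\Psi$ is continuous, $\Psi(q)<\Psi(0)$ for $0<q<1$, and $\Psi(q)<\Psi(1)$ for $\omega\le q<1$.*

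The two sides of a split have weights $q_-\le\omega\le q_+$, and $\bar{\mathcal C}=\Psi(q_-)+\Psi(q_+)$. By the lemma, the maximum is attained only at $(q_-,q_+)=(0,1)$. Under Assumption 3.2 this gives the separation claim, and it leads to the following theorem.

**Theorem 3.1** *Under Assumptions 3.1 and 3.2, if $N_{\min}\to\infty$ and $N_{\min}=o(n)$, then $(\hat j,\hat a)\xrightarrow{\mathrm P}(j^*,a^*)$.*

### 3.2 A Local Criterion for General Partitions

Return to Model (1), with any number of segments and with splits on the regressors themselves. We replace (C0)–(C2) by one assumption.

**Assumption 3.3** *$X\in(0,1]^p$, and for some $c_0>0$ we have $\mathrm P(X\in A)\ge c_0\operatorname{vol}(A)$ for all Borel $A\subset(0,1]^p$. Also $\mathrm E(\varepsilon|X)=0$ and $\mathrm E\varepsilon^2<\infty$.*

Write $\theta(x)=(\alpha_l,\beta_l)$ for $x\in D_l$. This function is constant on each block of the grid cut out by $\mathcal S$, and we assume it is not constant on the whole cube. Let $\bar{\mathcal V}(j,a)$ be the $(p-1)$-dimensional volume of the part of $\{x_j=a\}$ across which $\theta$ changes. For $p=1$ this is $0$ or $1$. Members of $\mathcal S$ across which $\theta$ never changes are redundant, and we delete them. Thus $\bar{\mathcal V}>0$ on $\mathcal S$ and $\bar{\mathcal V}=0$ elsewhere.

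Choose $h=h_n$ such that $1/h$ is an integer, $h\to0$ and $nh^{2p+6}\to\infty$. Divide the cube into cells $\prod_k((r_k-1)h,r_kh]$. Let $\hat\theta_B$ be the least squares coefficient vector on cell $B$, set to zero if it is not unique. With $u_j$ the $j$-th unit vector, define

$$\mathcal V(j,a)=h^{p-1}\,\#\big\{B:\ B\text{ meets }\{x_j=a\},\ \|\hat\theta_{B+hu_j}-\hat\theta_{B-hu_j}\|>h\big\}\tag{3}$$

for $h<a\le1-h$, and $\mathcal V(j,a)=0$ otherwise.

**Lemma 3.2** *Under Assumption 3.3, with probability tending to one, simultaneously for all $(j,a)$,*

$$\bar{\mathcal V}(j,a)-Q_0h\ \le\ \mathcal V(j,a)\ \le\ \max_{|b-a|\le2h}\bar{\mathcal V}(j,b)+Q_0h .$$

In particular $\bar{\mathcal V}$ is the probability limit of $\mathcal V$, so the separation claim holds for (3). The consistency claim follows as well.

**Theorem 3.2** *Let $\mathcal S^*\subset\mathcal S$ be the set of maximizers of $\bar{\mathcal V}$, and let $(\tilde j,\tilde a)$ be any maximizer of $\mathcal V$. Under Assumption 3.3, $\mathrm P\big(d((\tilde j,\tilde a),\mathcal S^*)\le2h\big)\to1$.*

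The condition on $h$ is chosen to keep the proof short. We do not claim that the rate is optimal, or that (3) is practical for large $p$.

## 4 Conclusion

The Kendall criterion of SLRT is not consistent under the assumptions of [1]: it can miss both the split level and the split variable. It is consistent for two-segment symmetric log-concave models whose split variables are independent of the regressors. For general axis-aligned partitions with a design density bounded below, a local comparison of fits recovers the conclusions claimed in [1].

---

# Supplementary Materials

A prime on a random variable denotes an independent copy.

## A Supplements for Section 2

### A.1 The limit of the criterion

Let $\beta^\circ$ and $e$ be the population least squares slope and residual. The fitted slope $\hat\beta$ converges to $\beta^\circ$ by the law of large numbers. Let $\tilde\tau_k(I)$ be $\hat\tau_k(I)$ with $e$ in place of $\hat e$. Let $\nu_\rho(I)$ be the fraction of pairs in $I$ with $|e(i)-e(i')|\le\rho\|X(i)-X(i')\|$. If $\|\hat\beta-\beta^\circ\|\le\rho$, only these pairs can change sign, so

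$$|\hat\tau_k(I)-\tilde\tau_k(I)|\le2\nu_\rho(I)\quad\text{for every }I.\tag{A.1}$$

Fix a side $D$ of positive probability. The average of a bounded function over the pairs of $N$ independent observations has variance $O(1/N)$, so $\tilde\tau_k$ and $\nu_\rho$ converge in probability to their means on $D$. The mean of $\nu_\rho$ vanishes as $\rho\downarrow0$, because $e-e'$ has no atom. In the three examples it follows that

$$\hat\tau_k\xrightarrow{\mathrm P}\mathrm E\big[\operatorname{sgn}(X_k-X_k')\,g\big(r(X)-r(X')\big)\,\big|\,X,X'\in D\big],\tag{A.2}$$

where

$$r(x)=m(x)-x^T\beta^\circ,\qquad g(u)=\mathrm E\operatorname{sgn}(u+\varepsilon-\varepsilon')=2\Phi\big(u/(\sqrt2\sigma)\big)-1 .$$

The function $g$ is smooth and odd, has $g'>0$, and is concave on $[0,\infty)$. Define

$$G(s)=\int_0^1 2(1-u)\,g(su)\,du .$$

If $p=1$ and, on $D$, the regressor is uniform on an interval of length $\ell$ where $r$ has constant slope $c$, then the limit in (A.2) is $G(c\ell)$.

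### A.2 Supplements for Lemma 2.1

*Proof for Example 1.* The least squares slope is

$$\beta=12\int_t^1(x-\tfrac12)(x-t)\,dx=(1-t)^2(1+2t),\qquad 1-\beta=t^2(3-2t).$$

Thus $r$ is continuous, with slope $-\beta<0$ to the left of $t$ and $1-\beta>0$ to the right. By (A.2), the limit on the left side of $a$ is

$$\tau_L(a)=\frac2{a^2}\int_0^a\!\!\int_0^y g\big(r(y)-r(x)\big)\,dx\,dy .$$

The inner integral is continuous in $y$, so $\tau_L$ is continuously differentiable on $(0,1)$. The same holds for the limit $\tau_R(a)$ on the right side. Their derivatives at $t$ can therefore be read from the one-sided formulas

$$\tau_L(a)=-G(\beta a)\quad(a\le t),\qquad \tau_R(a)=G\big((1-\beta)(1-a)\big)\quad(a\ge t).$$

Since $\tau_L(t)<0<\tau_R(t)$, we have $\bar{\mathcal C}(1,a)=\tau_R(a)-\tau_L(a)$ near $t$.

Put $s_L=\beta t$ and $s_R=(1-\beta)(1-t)$. The function

$$K(s)=s^2G'(s)=\int_0^s2v(1-v/s)\,g'(v)\,dv$$

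is positive and increasing for $s>0$, and

$$\frac{\partial\bar{\mathcal C}}{\partial a}(1,t)=\beta G'(s_L)-(1-\beta)G'(s_R)=\frac1{t^2(1-t)^2}\left\{\frac{K(s_L)}{1+2t}-\frac{K(s_R)}{3-2t}\right\}.$$

Now $s_L-s_R=t(1-t)(1-2t)$. For $t<1/2$, the first fraction has the larger numerator and the smaller denominator, so the derivative is positive. For $t>1/2$, both comparisons reverse and it is negative. In either case $t$ is not a local maximizer. ∎

*Proof for Example 2.* Here $\operatorname{Cov}(X_1,Y)=1/8$ and $\operatorname{Var}X_1=5/48$, so $\beta=6/5$. For $0\le a<1$ we have $\tau_R(a)=-G(\beta(1-a))$.

On the left side, a pair with both points at $0$ contributes zero. A pair with exactly one point at $0$ has probability $2a+O(a^2)$ and contributes $g(1)+O(a)$. The other pairs have probability $O(a^2)$. Hence $\tau_L(a)=2g(1)a+O(a^2)$, and the right derivative of $\bar{\mathcal C}(1,\cdot)$ at $0$ is $2g(1)-\beta G'(\beta)$.

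Both $g$ and $G$ are concave on $[0,\infty)$ and vanish at $0$, so

$$\beta G'(\beta)\le G(\beta)\le g(\beta)\le\beta g(1)<2g(1).$$

The derivative is therefore positive. ∎

*Proof for Example 3.* The response is uncorrelated with both regressors, so $r(x)=x_1x_2$. On each side of the true split $X_1$ is constant, and (A.2) gives

$$\bar{\mathcal C}(1,-1)=2\,\mathrm Eg(|X_2-X_2'|)\le2g'(0)\,\mathrm E|X_2-X_2'|=\frac4{\pi\sigma}<\frac12 .$$

For $b>0$, keep only the term $k=1$ on the side $\{X_2>b\}$. Since $X_1\ne X_1'$ with probability $1/2$,

$$\bar{\mathcal C}(2,b)\ge\tfrac12\,\mathrm E\big[g(X_2+X_2')\,\big|\,X_2,X_2'>b\big]\ge\tfrac12g(2b).$$

The last expression tends to $1/2$ as $b\to\infty$, so a large fixed $b$ suffices. ∎

### A.3 Supplements for Theorem 2.1

*Proof.* Take $(j,b)$ from Lemma 2.1 and write $\bar{\mathcal C}(j,b)-\bar{\mathcal C}(1,a^*)=2\gamma>0$. With probability tending to one,

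$$\mathcal C(j,b)>\mathcal C(1,a^*)+\gamma,\tag{A.3}$$

and, since $N_{\min}=o(n)$, some candidate divides the sample exactly as $(j,b)$ does. In Example 3 the only candidate on $X_1$ is $(1,a^*)$, so $\hat j=2$.

Consider Examples 1 and 2. If $I\subset I^+$, the fraction of pairs of $I^+$ not contained in $I$ is at most $2|I^+\setminus I|/|I^+|$. Therefore

$$|\hat\tau_1(I^+)-\hat\tau_1(I)|\le4|I^+\setminus I|/|I^+| .$$

Let $N_L,N_R$ be the sample sizes of the two true segments, and let $N_\eta$ count the observations with $0<|X_1-a^*|\le\eta$. Almost surely, every candidate with $|a-a^*|\le\eta$ satisfies

$$|\mathcal C(1,a)-\mathcal C(1,a^*)|\le4N_\eta(1/N_L+1/N_R).$$

The right side converges in probability to a constant of order $\eta$. Fix $\eta$ so that this constant is below $\gamma$. By (A.3), with probability tending to one no such candidate is a maximizer. ∎

## B Supplements for Section 3

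### B.1 Supplements for Lemma 3.1

We use three facts about a variable $Z$ with an even log-concave density.

- **(F1)** A sum of independent such variables again has an even log-concave density (see [9]).
- **(F2)** For $w>0$, $\mathrm P(|Z+c|<w)$ is nonincreasing in $|c|$, and $\mathrm P(|Z|<w)$ is positive and concave in $w$. This holds because the density is even and nonincreasing on $[0,\infty)$.
- **(F3)** $\mathrm P(|Z|<w)\le\mathrm P(|Z+Z'|<2w)$ for all $w>0$ [6].

*Proof.* Centre $X$, and put $s=1-\omega\le\omega$ and $\delta=\beta_1-\beta_2$. The population residual is

$$e=c\,(\alpha_1-\alpha_2+X^T\delta)+\varepsilon,\qquad c=s\text{ on }D_1,\quad c=-\omega\text{ on }D_2 .$$

Indeed, this variable differs from $Y$ by an affine function of $X$ and has mean zero given $X$.

If $\delta_k=0$, then $X_k$ is independent of $e$ under every mixture, and $\tau_k\equiv0$. At least one $\delta_k$ is nonzero, so it suffices to prove the assertions for $|\tau_k|$ when $\delta_k\ne0$. Changing the sign of $X_k$ if necessary, take $\delta_k>0$.

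*Step 1: $\tau_k$ is a quadratic.* Put $\Delta=\delta_k|X_k-X_k'|$ and $R=\sum_{i\ne k}\delta_iX_i$. For two observations with given multipliers $c,c'$,

$$e-e'=\mu\,\delta_k(X_k-X_k')+T,\qquad \mu=\tfrac12(c+c'),$$

where

$$T=cR-c'R'+\varepsilon-\varepsilon'+(c-c')\xi,\qquad \xi=\alpha_1-\alpha_2+\tfrac12\delta_k(X_k+X_k').$$

Exchanging $X_k$ and $X_k'$ preserves the joint law and fixes $T$ and $\Delta$. Hence the mean of $\operatorname{sgn}(X_k-X_k')\operatorname{sgn}(e-e')$ is

$$\tfrac12\mathrm E\big[\operatorname{sgn}(T+\mu\Delta)-\operatorname{sgn}(T-\mu\Delta)\big]=\operatorname{sgn}(\mu)\,\mathrm P(|T|<|\mu|\Delta).$$

For $v>0$ write $H_v(w)=\mathrm P(|v(R-R')+\varepsilon-\varepsilon'|<w)$. Summing over the three kinds of pairs gives

$$\tau_k(q)=q^2A-\big\{2q(1-q)M+(1-q)^2B\big\},\tag{B.1}$$

with

$$A=\mathrm EH_s(s\Delta),\qquad B=\mathrm EH_\omega(\omega\Delta),\qquad M=\mathrm P\big(|sR+\omega R'+\varepsilon-\varepsilon'+\xi|<\tfrac12(\omega-s)\Delta\big).$$

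*Step 2: comparing the coefficients.* We show that

$$0<A\le B,\qquad sB\le A,\qquad 2sM\le A,\qquad M\le B.\tag{B.2}$$

By (F1) and (F2), $H_v$ is positive and concave on $(0,\infty)$. Thus $A>0$, and $H_v(\lambda w)\le\lambda H_v(w)$ for $\lambda\ge1$.

For the first inequality, write $H_v(vw)=\mathrm P(|R-R'+(\varepsilon-\varepsilon')/v|<w)$. Conditioning on $\varepsilon-\varepsilon'$ and using (F2) shows that this is nondecreasing in $v$; the case $R\equiv0$ is immediate. Hence $A\le B$.

For the second, conditioning on $R-R'$ shows that $H_v(w)$ is nonincreasing in $v$. Hence $B\le\mathrm EH_s(\Delta)\le A/s$.

For the third, condition on $(X_k,X_k')$. By (F2), deleting $\xi$ cannot decrease the probability defining $M$. Nor can then replacing $\omega R'$ by $sR'$, as we see by conditioning also on $R'$. Since $R'$ is symmetric and $2s\le1$, we obtain $M\le\mathrm EH_s(\Delta/2)\le A/(2s)$.

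For the fourth, put $Z=\omega R'-\varepsilon'$ and condition on $(X_k,X_k',R,\varepsilon)$. The sum of two independent copies of $Z$ has the law of $\omega(R-R')+\varepsilon-\varepsilon'$. So (F2) and (F3) give $M\le\mathrm P(|Z|<\omega\Delta/2)\le B$.

*Step 3: conclusion.* Formula (B.1) is a difference of two nonnegative terms, so $|\tau_k(q)|$ is at most the larger of them. For $0<q<1$, (B.2) bounds them by $q^2B$ and $(1-q^2)B$. Thus $|\tau_k(q)|<B=|\tau_k(0)|$.

For $\omega\le q<1$ we have $1-q\le s$, so the term in braces is at most $q(2sM)+(1-q)sB\le A$. Hence $-(1-q^2)A\le\tau_k(q)\le q^2A$, and $|\tau_k(q)|<A=|\tau_k(1)|$. ∎

### B.2 Supplements for Theorem 3.1

We use McDiarmid's inequality [10]. If a function $f$ of $N$ independent variables changes by at most $b$ when one variable is changed, then $\mathrm P(|f-\mathrm Ef|>\eta)\le2\exp\{-2\eta^2/(Nb^2)\}$.

*Proof.* Condition on $U(1),\dots,U(n)$. This fixes the candidate sides and the segment labels, and the pairs $(X(i),e(i))$ remain independent. Let $I$ be a side with $N$ observations, of which a proportion $\hat q(I)$ lie in $D_1$. Counting the three kinds of pairs shows that $\tilde\tau_k(I)$ has conditional mean $\tau_k(\hat q(I))+O(1/N)$. The conditional mean of $\nu_\rho(I)$ is a weighted average of three probabilities that depend only on $\rho$ and vanish as $\rho\downarrow0$.

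Changing one observation changes either statistic by at most $4/N$, and there are at most $2J$ sides of each size. The probability that any of $\tilde\tau_1,\dots,\tilde\tau_p,\nu_\rho$ deviates from its conditional mean by more than $\eta$ on some side is therefore at most

$$4J(p+1)\sum_{N\ge N_{\min}}\exp(-N\eta^2/8)\longrightarrow0 .$$

Apply (A.1) and let $\eta$ and $\rho$ decrease to zero. We obtain, uniformly over candidates,

$$\mathcal C(j,a)=\Psi(\hat q_-)+\Psi(\hat q_+)+o_p(1),\tag{B.3}$$

where $\hat q_-\le\hat q_+$ are the proportions on the two sides.

With probability tending to one, the true partition of the sample is a candidate. At the selected split, (B.3) therefore gives $\Psi(\hat q_-)+\Psi(\hat q_+)\ge\Psi(0)+\Psi(1)-o_p(1)$. The overall sample proportion of $D_1$ lies between $\hat q_-$ and $\hat q_+$ and converges to $\omega$. So $(\hat q_-,\hat q_+)$ is within $o_p(1)$ of the compact set $[0,\omega]\times[\omega,1]$. By Lemma 3.1, the continuous function $\Psi(q_-)+\Psi(q_+)$ has the unique maximizer $(0,1)$ on that set. Hence $(\hat q_-,\hat q_+)\xrightarrow{\mathrm P}(0,1)$, and the selected split misplaces a vanishing fraction of the sample.

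Put $\chi(j,a)=\min_l\mathrm P(D_l\,\triangle\,\{U_j\le a\})$. The Glivenko–Cantelli theorem, applied to each $U_j$ within each segment, now gives $\chi(\hat j,\hat a)\xrightarrow{\mathrm P}0$. By Assumption 3.2, $\chi$ is continuous on the compact set $\{1,\dots,J\}\times[-\infty,\infty]$ and vanishes only at $(j^*,a^*)$. The theorem follows. ∎

### B.3 Supplements for Lemma 3.2 and Theorem 3.2

*Proof of Lemma 3.2.* We first bound the errors of the cell fits. Put $z=(1,X^T)^T$, and let $f$ be any entry of $zz^T$ or $z\varepsilon$. Since the cells are disjoint,

$$\mathrm E\sum_B\Big(\frac1n\sum_{i=1}^n f(i)\mathbb 1_B(X(i))-\mathrm E[f\,\mathbb 1_B(X)]\Big)^2\le\frac{\mathrm Ef^2}n .$$

All these cell averages are thus within $O_p(n^{-1/2})$ of their means, uniformly in $B$. The means for $z\varepsilon$ are zero.

For a cell with centre $x_B$ and any $(\alpha,\beta)$, Assumption 3.3 gives

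$$\mathrm E\big[(\alpha+X^T\beta)^2\mathbb 1_B(X)\big]\ge c_0h^p\Big\{(\alpha+x_B^T\beta)^2+\frac{h^2}{12}\|\beta\|^2\Big\}\ge\frac{c_0h^{p+2}}{12(2p+1)}\|(\alpha,\beta)\|^2 .$$

The last step uses $\alpha^2\le2(\alpha+x_B^T\beta)^2+2p\|\beta\|^2$. Since $n^{-1/2}=o(h^{p+3})$, the matrices $n^{-1}\sum_iz(i)z(i)^T\mathbb 1_B(X(i))$ have inverses of norm $O_p(h^{-p-2})$, uniformly in $B$. Uniformly over the cells on which $\theta$ is constant, it follows that

$$\|\hat\theta_B-\theta\|=O_p(n^{-1/2}h^{-p-2})=o_p(h).$$

Work on the event that all these errors are at most $h/2$. Take $h$ so small that all true levels lie in $(h,1-h)$, distinct true levels of one variable are more than $4h$ apart, and distinct values of $\theta$ are more than $2h$ apart. Both bounds are trivial for $a\notin(h,1-h]$, so fix $(j,a)$ with $a\in(h,1-h]$.

Group the cells into columns parallel to the $j$-th axis, each of cross-section $h^{p-1}$. Call a column *clean* if it meets no hyperplane $\{x_k=b\}$ with $(k,b)\in\mathcal S$ and $k\ne j$. The other columns have total cross-section at most $Q_0h$. In a clean column, $\theta$ depends on $x_j$ alone.

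If $\theta$ is constant on the part of a clean column with $|x_j-a|\le2h$, the two fits compared in (3) differ by at most $h$, and the column is not counted. So in every counted clean column, $\theta$ changes at a true level $b\in[a-2h,a+2h]$. There is at most one such level, and these columns have total cross-section at most $\bar{\mathcal V}(j,b)$. This proves the upper bound.

The lower bound is trivial unless $(j,a)\in\mathcal S$. In that case, the clean columns in which $\theta$ changes at $a$ have total cross-section at least $\bar{\mathcal V}(j,a)-Q_0h$. In each of them, $\theta$ is constant on each of the two compared cells, with values more than $2h$ apart. The two fits therefore differ by more than $h$, and the column is counted. ∎

*Proof of Theorem 3.2.* On the event of Lemma 3.2, apply the upper bound at $(\tilde j,\tilde a)$ and the lower bound at a point of $\mathcal S^*$. This gives

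$$\max_{|b-\tilde a|\le2h}\bar{\mathcal V}(\tilde j,b)\ge\max\bar{\mathcal V}-2Q_0h .$$

The function $\bar{\mathcal V}$ takes finitely many values, so for small $h$ the left side equals $\max\bar{\mathcal V}$. Hence $(\tilde j,b)\in\mathcal S^*$ for some $b$ with $|b-\tilde a|\le2h$. ∎
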